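\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\SDC}{SDC}
\DeclareMathOperator{\IDC}{IDC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\byh}{\hat{\mathbf{y}}}
\newcommand{\yh}{\hat{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Soft Dice Confidence Revisited:\\ A Short Proof of Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmentation model that may abstain should ideally rank its predictions by their expected Dice coefficient. Borges, Pacheco and Silva showed that, for conditionally independent pixels, the ratio of this ideal score to the Soft Dice Confidence (SDC) lies between two explicit bounds. Their proof solves an extremal problem by induction and then passes through binomial distributions and a Poisson limit. This paper makes two contributions: (i) We prove the same theorem directly and without auxiliary lemmas. The lower bound comes from the Cauchy--Schwarz inequality, and the upper bound from Jensen's inequality followed by $1+x\le e^x$ under an integral. (ii) Using the same integral, we show that the relative error of the SDC is at most $(3-2\sqrt2)/s$ for every value $s>0$ of the expected number of true positives. The original work supports this estimate numerically for $s\le 10^4$.
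\end{abstract}

\section{Introduction}

In medical image segmentation, an unreliable prediction is often better handed to a specialist than used as it is. Selective prediction makes this decision by thresholding a confidence score. When quality is measured by the Dice coefficient, an optimal score is the conditional expectation of that coefficient given the image~\cite{franc,borges}.

Borges, Pacheco and Silva~\cite{borges} call this expectation the ideal Dice confidence (IDC). They approximate it in linear time by the Soft Dice Confidence (SDC), which replaces the expectation of a ratio with a ratio of expectations. Their main theorem bounds $\IDC/\SDC$ from both sides. Most of its proof is spent finding the worst-case pixel probabilities and computing with the resulting distributions.

In this paper, we show that the worst case never has to be found. The lower bound depends only on one variance, and the upper bound on one generating function. Independence gives both in closed form. The complete proof is in Appendix~\ref{app:theorem}. A by-product, which that proof does not use, is established in Appendix~\ref{app:corollary}.

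\section{Preliminaries}

For a ground-truth mask $\by\in\{0,1\}^n$ and a predicted mask $\byh\in\{0,1\}^n$, the \emph{Dice coefficient} is
\begin{equation}
D(\by,\byh)=\frac{2\sum_{i=1}^n y_i\yh_i}{\sum_{i=1}^n (y_i+\yh_i)}.
\end{equation}
Fix $\byh$ and a vector $\bp\in[0,1]^n$ of marginal posterior probabilities. As in~\cite{borges}, let the labels $y_i\sim\mathrm{Bernoulli}(p_i)$ be independent, and define
\begin{equation}
\IDC(\bp,\byh)=\E[D(\by,\byh)],
\qquad
\SDC(\bp,\byh)=\frac{2\sum_{i=1}^n p_i\yh_i}{\sum_{i=1}^n (p_i+\yh_i)}.
\end{equation}
In these definitions $0/0$ is read as $0$. We also use $0^0=1$.

\section{Problem statement}

We wish to compare the two scores in terms of
\begin{equation}
k=\sum_{i=1}^n\yh_i,\qquad
s=\sum_{i:\,\yh_i=1}p_i,\qquad
\lambda=\sum_{i:\,\yh_i=0}p_i,
\end{equation}
which are the predicted volume and the expected numbers of true positives and false negatives. When $k>0$, we put $\mu=s/k\in[0,1]$. Our goal is to recover the bounds of~\cite{borges} exactly, for every $\bp$ and $\byh$, from elementary inequalities alone.

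\subsection{Comparison with previous proofs}

The only earlier proof of the theorem that we know is the one in~\cite{borges}, which rests on four auxiliary results. The first shows by induction that, among sums $w$ of a given number of independent Bernoulli variables with a given total mean, the binomial maximizes $\E[1/(c+w)]$ for $c>0$. The second pads the sum with zeros and takes a Poisson limit. The third obtains the lower bound from the binomial comparison, a reindexing of a binomial sum and two uses of Jensen's inequality. The fourth obtains the upper bound. The induction could be replaced by a citation of Hoeffding's comparison theorem~\cite{hoeffding}, but that would only move the extremal problem elsewhere and leave the other steps in place.

We keep two ingredients from~\cite{borges}: the expression of the IDC through the counts of true positives and false negatives, and the Jensen step that opens the upper bound. The extremal problem, the induction, the binomial sums and the Poisson limit are all removed. The tools that replace them are classical. The Cauchy--Schwarz step is the usual second-moment device. Writing a reciprocal moment as an integral of a generating function is the method of Chao and Strawderman~\cite{chao}. Bounding that function by $1+x\le e^x$ is the standard step in proofs of Chernoff bounds.

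Related approximations have been studied elsewhere. As reported in~\cite{waegeman}, Lewis~\cite{lewis} already used the SDC formula, with an error estimate, to approximate the expected F-measure. Dai and Li~\cite{daili} expand the expected Dice coefficient into one reciprocal moment per predicted pixel. Applying Jensen's inequality to each term and again across pixels would also give the lower bound, and our Cauchy--Schwarz step can be seen as doing this without the expansion. Wang and Dai~\cite{rma}, building on~\cite{daili,chao}, show that the IDC is within $2/(k+s+\lambda)$ of $2s/(k+s+\lambda+1)$. That estimate does not imply the theorem below, whose two bounds coincide when $\mu=1$ and $\lambda=0$.

\section{Theoretical results}

\subsection{Bounds on the ratio}

The following is Theorem~1 of~\cite{borges}, with the same hypotheses and conclusions.

\begin{theorem}[Borges, Pacheco and Silva]\label{theo:main}
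Let $n\ge1$, $\bp\in[0,1]^n$ and $\byh\in\{0,1\}^n$. Then
\begin{equation}\label{eq:zero}
\SDC(\bp,\byh)=0\iff s=0\iff\IDC(\bp,\byh)=0.
\end{equation}
For $s>0$, set
\begin{equation}
b_L=\frac{k+k\mu+\lambda}{k+1+(k-1)\mu+\lambda},
\qquad
b_U=\sum_{j=0}^\infty\frac{\lambda^je^{-\lambda}}{j!}\,\frac{k+k\mu+\lambda}{k+k\mu+j}.
\end{equation}
Then $b_L\le1\le b_U$ and
\begin{equation}\label{eq:bounds}
b_L\le\frac{\IDC(\bp,\byh)}{\SDC(\bp,\byh)}\le b_U.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:theorem}.
\end{proof}

\subsection{Relative error}

For $s>0$, it follows from \eqref{eq:bounds} that
\begin{equation}\label{eq:relative}
\frac{|\SDC(\bp,\byh)-\IDC(\bp,\byh)|}{\IDC(\bp,\byh)}
\le\max\left\{\frac1{b_L}-1,\;1-\frac1{b_U}\right\}.
\end{equation}
In~\cite{borges}, the first term is bounded by $(3-2\sqrt2)/s$, and the second is found numerically to stay below that value for $s\le10^4$. Our proof expresses $b_U$ as an integral, which lets us confirm this for all $s$.

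\begin{corollary}\label{cor:error}
Whenever $s>0$,
\begin{equation}
\frac1{b_L}-1\le\frac{3-2\sqrt2}{s}
\qquad\text{and}\qquad
1-\frac1{b_U}<\frac{3-2\sqrt2}{s}.
\end{equation}
Hence the relative error in \eqref{eq:relative} is at most $(3-2\sqrt2)/s$.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:corollary}.
\end{proof}

\subsection{Practical implications}

Under conditional independence, Corollary~\ref{cor:error} guarantees a relative error below $1\%$ for every prediction with $s\ge17.16$. This includes large volumetric masks, for which $s$ can be well beyond $10^4$.

\section{Conclusions}

We have proved the near-optimality of the SDC with a variance computation and an integral. The same integral turns a numerical observation of~\cite{borges} into a bound valid for all $s>0$. Like the original, our proof assumes conditionally independent labels. Its lower half uses that assumption only to evaluate one covariance, so it may be a convenient starting point for models of local dependence such as that of Wang and Dai~\cite{dependence}.

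\appendix

\section{Proof of Theorem~\ref{theo:main}}\label{app:theorem}

\begin{proof}
If $k=0$, all three quantities in \eqref{eq:zero} vanish, so let $k\ge1$. The counts
\[
w_1=\sum_{i:\,\yh_i=1}y_i
\qquad\text{and}\qquad
w_0=\sum_{i:\,\yh_i=0}y_i
\]
are independent, with means $s$ and $\lambda$. The Dice denominator $v=k+w_1+w_0$ is positive and has mean $m=k+s+\lambda$. By definition,
\[
\IDC=2\,\E[w_1/v],\qquad \SDC=2s/m.
\]
Each of these vanishes exactly when $w_1=0$ almost surely, that is, when $s=0$. This proves~\eqref{eq:zero}. From now on $s>0$, so that $\IDC/\SDC=(m/s)\,\E[w_1/v]$.

\medskip\noindent\emph{Lower bound.}
By independence and the concavity of $p(1-p)$,
\[
\Cov(w_1,v)=\Var(w_1)=\sum_{i:\,\yh_i=1}p_i(1-p_i)\le k\mu(1-\mu)=s(1-\mu).
\]
The Cauchy--Schwarz inequality, applied to $w_1=\sqrt{w_1/v}\,\sqrt{w_1v}$, gives
\[
\E\left[\frac{w_1}{v}\right]
\ge\frac{(\E[w_1])^2}{\E[w_1v]}
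=\frac{s^2}{sm+\Cov(w_1,v)}
\ge\frac{s}{m+1-\mu}
=\frac sm\,b_L.
\]

\medskip\noindent\emph{Upper bound.}
For fixed $w_0$, the ratio $w_1/(k+w_1+w_0)$ is concave in $w_1\ge0$. Therefore
\begin{align*}
\E\left[\frac{w_1}{v}\right]
&\le\E\left[\frac{s}{k+s+w_0}\right]
 =s\int_0^1t^{k+s-1}\,\E[t^{w_0}]\,dt
 &&\text{(Jensen in $w_1$)}\\
&=s\int_0^1t^{k+s-1}\prod_{i:\,\yh_i=0}\bigl(1+p_i(t-1)\bigr)\,dt
 &&\text{(independence)}\\
&\le s\int_0^1t^{k+s-1}e^{\lambda(t-1)}\,dt
 &&\text{($0\le1+x\le e^x$ for $x\ge-1$)}\\
&=s\sum_{j=0}^\infty\frac{\lambda^je^{-\lambda}}{j!}\,\frac1{k+s+j}
 =\frac sm\,b_U
 &&\text{(power series of $e^{\lambda t}$).}
\end{align*}

Finally, $b_L=m/(m+1-\mu)\le1$ because $\mu\le1$, and using $e^{t-1}\ge t$ in the last integral gives $b_U\ge m\int_0^1t^{m-1}\,dt=1$.
\end{proof}

\section{Proof of Corollary~\ref{cor:error}}\label{app:corollary}

\begin{proof}
Keep $m=k+s+\lambda$. Since $m\ge k+s=s(1+\mu)/\mu$, the AM--GM inequality gives
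\[
\frac1{b_L}-1=\frac{1-\mu}{m}
\le\frac{\mu(1-\mu)}{s(1+\mu)}
=\frac1s\left(3-(1+\mu)-\frac2{1+\mu}\right)
\le\frac{3-2\sqrt2}{s}.
\]

For the second claim, assume $\lambda>0$, as otherwise $b_U=1$. Let
\[
f(t)=t^{k+s-1}e^{\lambda(t-1)},\qquad J=\int_0^1(1-t)f(t)\,dt.
\]
Then $f(0)=0$, $f(1)=1$ and, by Appendix~\ref{app:theorem}, $\int_0^1f(t)\,dt=b_U/m$. Integrating the identity $(tf(t))'=\bigl(m-\lambda(1-t)\bigr)f(t)$ over $[0,1]$ yields
\begin{equation}\label{eq:J1}
b_U-1=\lambda J.
\end{equation}
On $(0,1)$ we have $f'(t)/f(t)=(k+s-1)/t+\lambda>m-1$. Integration by parts then gives
\begin{equation}\label{eq:J2}
(m-1)J<\int_0^1(1-t)f'(t)\,dt=\int_0^1f(t)\,dt=\frac{b_U}{m}.
\end{equation}
Combining \eqref{eq:J1} with \eqref{eq:J2}, and using $k\ge s$ and $k\ge1$, we obtain
\[
1-\frac1{b_U}
<\frac{\lambda}{m(m-1)}
\le\frac{\lambda}{(2s+\lambda)(s+\lambda)}
=\frac1{3s+\lambda+2s^2/\lambda}
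\le\frac1{(3+2\sqrt2)s}
=\frac{3-2\sqrt2}{s},
\]
where the last inequality is again AM--GM.
\end{proof}

\end{document}
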